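\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\Nt}{\widetilde N}
\newcommand{\hm}{\widehat\mu}
\newcommand{\hI}{\widehat I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{A Short Proof for PAC Best Arm Identification\\ Under a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of finding an $\eps$-optimal arm, with probability at least
$1-\delta$, in $T$ rounds of parallel pulls. The main theorem of Thananjeyan et al.\ (2021)
bounds the cost of their algorithm, Elastic Batch Racing (EBR), on each cell of a partition
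of the problem space. A companion bound compares this cost with the sequential complexity.
We derive both from one application of Hoeffding's inequality and one deterministic lemma.
The proof keeps the confidence radius and the elimination slack of EBR, and it allows the
constant $80$ to be lowered to $60$. As a supplement, we obtain hardness results from a single
Cauchy--Schwarz estimate. They include the two original lower bounds on the price of a
deadline, with better constants, and extend the first to any number of arms and rounds.
\end{abstract}

\section{Introduction}

A bandit model $\nu=(\nu_1,\dots,\nu_n)$ consists of $n$ reward distributions with unknown
means $\mu_i$. In $(\eps,\delta)$-PAC best arm identification (BAI), a learner pays for
samples from these distributions and must name an $\eps$-optimal arm with probability at
least $1-\delta$. Under a deadline, the samples have to be ordered in at most $T$ batches.
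The benchmark is the cost without a deadline, which up to logarithmic factors is governed by
\begin{equation}\label{eq:H}
H(\nu)=\sum_{i=1}^n N_i^\star,\qquad
N_i^\star=\begin{cases}\eps^{-2}&\text{if }\Delta_i<\eps,\\
(\Delta_i+\eps)^{-2}&\text{otherwise.}\end{cases}
\end{equation}
Here $[1]$ is a best arm, $\Delta_i=\mu_{[1]}-\mu_i$ for $i\ne[1]$, and
$\Delta_{[1]}=\min_{i\neq[1]}\Delta_i$.

Thananjeyan, Kandasamy, Stoica, Jordan, Goldberg and Gonzalez~\cite{src} introduced EBR
for this setting. Their main theorem says that EBR pays the sequential price of each gap
after rounding it to the grid $\eps^{1/T},\eps^{2/T},\dots,\eps$. Its companion says that
the total is $\widetilde O(\eps^{-2/T}H(\nu))$. Their proof builds confidence intervals
from a self-normalized martingale inequality~\cite{pena}, continues with three lemmas on
survival and elimination, and then counts pulls separately for each bound.

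\textbf{Our contributions:}
\textbf{\emph{(i)}} In Section~\ref{sec:upper} we state both upper bounds. Their complete
proof, in Appendix~\ref{app:upper}, takes about a page and uses no martingales and no
computation of elimination times. This is our main contribution.
\textbf{\emph{(ii)}} In Section~\ref{sec:lower} we give lower bounds with similarly short
proofs. The upper bounds do not depend on that section.

\subsection{Related work}

Elimination by pairwise comparison goes back to Paulson~\cite{paulson}, and its PAC
analysis to Even-Dar et al.~\cite{evendar}. Showing that the survivors of each phase are
good to a geometrically shrinking accuracy is a standard device~\cite{auer,hillel}. In
particular, Hillel et al.~\cite{hillel} had already obtained the overhead $\eps^{-2/T}$ for a
different $T$-round elimination algorithm. We use that device, together with the familiar
model in which all rewards are drawn in advance~\cite{ls}. Adding up the losses of the best
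surviving arm appears in the analysis of median elimination~\cite{evendar} and in the
correctness proof of~\cite{src}. What we add is inequality~\eqref{eq:key}, which lets the
same count of losses control the cost. We know of no earlier analysis of EBR other than
that of~\cite{src}. Worst-case costs under a deadline are studied in~\cite{agarwal,jin}.

For lower bounds, trade-offs between rounds and samples in exact identification were
proved by Tao et al.~\cite{tao} and by Tuynman and Degenne~\cite{tuynman}. We borrow two
ideas. Simchowitz et al.~\cite{sim} exploit the fact that a run which pulls an arm few times
sees only a prefix of its rewards. Gao et al.~\cite{gao}, in bounding batched regret, split
according to the round in which the sample count crosses a fixed grid. They too lose a
factor quadratic in the number of rounds.

\section{Problem setup}

Fix $n\ge2$, $T\ge1$, $\sigma>0$ and $\eps,\delta\in(0,1)$. The class $\cP$ contains the
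models whose means lie in $[0,1]$ and whose arms are $\sigma$-sub-Gaussian, that is,
$\EE_{X\sim\nu_i}e^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
Arm $i$ is \emph{$\eps$-optimal} if $\mu_{[1]}-\mu_i<\eps$.

Each arm has an infinite sequence of independent rewards, drawn in advance and independently
of the other arms. A pull reveals the next term. Let $\cF_t$ be generated by the algorithm's
random seed and its observations in rounds $1,\dots,t$. The pulls of round $t+1$ are
$\cF_t$-measurable, and the recommendation $\hI$ is $\cF_T$-measurable. We write $\Nt_{i,t}$
for the number of pulls of arm $i$ in the first $t$ rounds, and $\Nt_T=\sum_i\Nt_{i,T}$ for the
cost. An algorithm is \emph{$(\eps,\delta)$-PAC} if, on every $\nu\in\cP$, the arm $\hI$ is
$\eps$-optimal with probability at least $1-\delta$. Throughout,
\[
\eps_t=\eps^{t/T},\qquad \ell=\log\frac{nT}{\delta},\qquad \eta=\frac{\eps}{\min(n,T)}.
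\]

\paragraph{Challenges:}
The textbook analysis of racing starts from the fact that the best arm survives. EBR has a
slack $\eta$ in its test, so it may discard the best arm even when every confidence interval
is correct. A poor arm then races against a weaker opponent, while the theorem still charges
it according to its original gap. We must show that this does not delay its elimination by
even one round, since one round multiplies its cost by $\eps^{-2/T}$.

\paragraph{Summary of results:}
Theorems~\ref{thm:main}--\ref{thm:restricted} correspond, in order, to the five theorems
of~\cite{src}. Theorems~\ref{thm:ratio}, \ref{thm:general} and~\ref{thm:restricted} concern
the ratio $\Nt_T/H(\nu)$. Theorems~\ref{thm:main} and~\ref{thm:cell} concern the following
partition.

\begin{definition}[The partition of~\cite{src}]
Let $\gamma_i(\nu)$ be the least $t\in[T]$ with $\Delta_i\ge\eps_t$, or $T$ if there is
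none. For $\gamma\in[T]^n$, put $\cP_\gamma=\{\nu\in\cP:\gamma(\nu)=\gamma\}$.
\end{definition}

\section{Algorithm and upper bounds}\label{sec:upper}

Given a constant $C$, which is $80$ in~\cite{src}, define the schedule and the confidence
radius by
\[
m_t=\big\lceil C\sigma^2\ell\,\eps_t^{-2}\big\rceil,\qquad
D_t=\sigma\sqrt{(4+2\log2)\,\ell/m_t}.
\]
Let $\hm_{i,t}$ be the average of the first $m_t$ rewards of arm $i$. It is defined whether or
not the algorithm reveals those rewards.

\begin{algorithm}[ht]
\caption{Elastic Batch Racing~\cite{src}}\label{alg}
\begin{algorithmic}
\STATE $S_1\leftarrow\{1,\dots,n\}$
\FOR{$t=1,\dots,T$}
\STATE Bring every arm of $S_t$ up to $m_t$ pulls, and choose a leader
$a_t\in\arg\max_{i\in S_t}\hm_{i,t}$.
\STATE Arm $i\in S_t$ \emph{fails} if $\hm_{i,t}+D_t<\hm_{a_t,t}-D_t+\eta$, and
\emph{passes} otherwise.
\STATE $S_{t+1}\leftarrow\{a_t\}\cup\{i\in S_t: i\text{ passes}\}$
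\IF{$|S_{t+1}|=1$ or $t=T$}
\STATE \textbf{Return} $a_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $C\ge60$, $\gamma\in[T]^n$ and $\nu\in\cP_\gamma$. With probability at least $1-\delta$,
EBR returns an $\eps$-optimal arm within $T$ rounds, at cost
\[
\Nt_T\le\sum_{i=1}^n\Big\lceil C\sigma^2\log\Big(\frac{nT}{\delta}\Big)
\eps^{-2\gamma_i/T}\Big\rceil .
\]
Moreover, $\sum_i\eps^{-2\gamma_i/T}\le4\sup_{\nu'\in\cP_\gamma}H(\nu')$.
\end{theorem}

\begin{theorem}\label{thm:ratio}
Let $C\ge60$ and $\nu\in\cP$. With probability at least $1-\delta$, EBR returns an
$\eps$-optimal arm within $T$ rounds, at cost
\[
\Nt_T\le\sum_{i=1}^n\Big\lceil 4C\sigma^2\eps^{-2/T}\log\Big(\frac{nT}{\delta}\Big)
N_i^\star\Big\rceil .
\]
\end{theorem}

For $C=80$, Theorem~\ref{thm:main} has the original constants $80$ and $320$, and
Theorem~\ref{thm:ratio} has $320$ in place of $640$.

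\begin{remark}[Rounding]
The bounds in~\cite{src} are printed without ceilings. These cannot always be dropped: when
$T=1$, the cost is exactly $nm_1$. Suppose, however, that $\sigma^2\ell\eps^{-2/T}\ge1/20$,
which is automatic for $\sigma\ge1/2$. Then Theorem~\ref{thm:ratio} with $C=80$ gives the
printed bound $640\sigma^2\eps^{-2/T}\ell H(\nu)$. With $C=60$, the printed bounds of both
theorems hold without ceilings, because $\lceil60y\rceil\le80y$ for $y\ge1/20$.
\end{remark}

\begin{remark}[Reading the pseudocode of~\cite{src}]
Algorithm~\ref{alg} settles three details.
(a) The printed schedule omits the factor $\sigma^2$, which is present in the theorems and
proofs of~\cite{src}. We include it.
(b) We stop as soon as one arm remains, as the text of~\cite{src} prescribes. The pseudocode
first pulls that arm for one more round, which would violate the theorem. For example, with
$n=T=2$, $\sigma=1$ and constant rewards $1$ and $0$, it would pay order $\ell\eps^{-2}$
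against a bound of order $\ell\eps^{-1}$.
(c) We always keep the leader. If the leader fails, then every arm fails, so this changes the
run only when the printed algorithm would continue with no arms and have no output.
\end{remark}

\paragraph{Comparison to prior work:}
The self-normalized inequality used in~\cite{src} is designed for random sample sizes. It is
not needed, since every arm compared in round $t$ has exactly $m_t$ samples. The three
subsequent lemmas of~\cite{src} are replaced by Lemma~\ref{lem:inv}, and the second bound
becomes a two-line consequence of the first. The elimination lemma of~\cite{src} is worked out
only for the case in which no arm has yet been removed. Lemma~\ref{lem:inv} covers the loss of
the best arm directly. Without the slack, that loss would not occur, and our proof would reduce
to the classical argument for phased elimination.

\paragraph{Proof sketch for Theorems~\ref{thm:main} and~\ref{thm:ratio}:}
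Measure everything in the unit $d_t=\frac23D_t$. Empirical differences are accurate to $2d_t$,
the test tolerates a lag of $3d_t-\eta$, and $5d_t<\eps_t$. Each removal of the best survivor
therefore loses less than $\eta-d_t$. After $r$ such losses, an arm that passes is within
$r(\eta-d_t)+5d_t-\eta$ of the optimum. Since $(r+1)\eta\le\eps$, this is less than $\eps_t$.
Hence arm $i$ is not pulled after round $\gamma_i$.

\section{Lower bounds}\label{sec:lower}

In this section $\eps\le1/2$, and $A$ is any $(\eps,\delta)$-PAC algorithm with $T$ rounds,
possibly randomized. We begin with the counterpart of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cell}
Let $\delta\le1/6$. Suppose that $\cP_\gamma\neq\emptyset$ and that $\eps+\eps^{\gamma_i/T}\le1$
for all $i$. Then, on some $\nu\in\cP_\gamma$,
\[
\EE_\nu[\Nt_T]\ge\frac{\sigma^2}{72}\log\Big(\frac1{2\delta}\Big)\sum_{i=1}^n\eps^{-2\gamma_i/T}.
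\]
If $n=2$, then on the same model
$\Nt_T\ge\frac{\sigma^2}6\log(\frac1{2\delta})\eps^{-2\gamma_1/T}$ with probability at least $1/6$.
\end{theorem}

The next two results show that the factor $\eps^{-2/T}$ in Theorem~\ref{thm:ratio} is needed.

\begin{theorem}\label{thm:general}
Let $\delta\le1/32$. If $n=2$, then on some $\nu\in\cP$, with probability at least $1/(2T^2)$,
\[
\frac{\Nt_T}{H(\nu)}\ge\frac{\sigma^2}{16}(2\eps)^{-2/T}.
\]
For every $n\ge2$, some $\nu\in\cP$ satisfies
$\EE_\nu[\Nt_T]/H(\nu)\ge\sigma^2(2\eps)^{-2/T}/(32T^2)$.
\end{theorem}

\begin{theorem}\label{thm:restricted}
Let $n=2$ and $\delta\le1/6$. Suppose that in round $t$ the algorithm pulls arm $i$ either $0$
or $Q_{i,t}$ times, where the numbers $Q_{i,t}$ are fixed in advance. Then on some $\nu\in\cP$,
with probability at least $1/6$,
\[
\frac{\Nt_T}{H(\nu)}\ge\frac{\sigma^2}{24}\log\Big(\frac1{2\delta}\Big)\eps^{-2/T}.
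\]
\end{theorem}

\paragraph{Comparison to prior work:}
For $n=T=2$, Theorem~\ref{thm:general} gives the ratio $\sigma^2/(32\eps)$ with probability
$1/8$, where~\cite{src} has $\sigma^2/(100\eps)$ and leaves general $n$ and $T$ open.
Theorem~\ref{thm:restricted} replaces $192$ by $24$, and the assumption $\eps\le2^{-(T+1)}$ by
$\eps\le1/2$. Theorem~\ref{thm:cell} recovers the corresponding result of~\cite{src} only up to
absolute constants. Its conditions on $\gamma$ keep the means in $[0,1]$, and are also used in
the original proof. The better constant in expectation there comes from the change of measure
lemma of Kaufmann et al.~\cite{kcg}, which we do not use.

\subsection{Proof sketches for Theorems~\ref{thm:cell}, \ref{thm:general}
and~\ref{thm:restricted}}

An event on which arm $i$ has been pulled at most $x$ times involves only $x$ of its rewards.
Cauchy--Schwarz then bounds the effect of moving that arm's mean. Applied to the final
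recommendation, this gives Theorem~\ref{thm:cell}, and a pigeonhole step gives
Theorem~\ref{thm:restricted}. Applied to a round in which the pull count overtakes a geometric
schedule, it gives Theorem~\ref{thm:general}. The details are in Appendix~\ref{app:lower}.

\section{Conclusion}

Both guarantees for EBR follow from one fact: while the race continues, every survivor of
round $t$ is $\eps^{t/T}$-optimal. This remains true when the slack removes the best arm. We have
not determined how much of the factor $T^2$ in Theorem~\ref{thm:general} is necessary.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:ratio}}\label{app:upper}

Put $d_t=\frac23D_t$, so that arm $i\in S_t$ passes exactly when
$\hm_{a_t,t}-\hm_{i,t}\le3d_t-\eta$. Since $2<\frac49(4+2\log2)<2.4$ and $C\ge60$, we have
\[
m_td_t^2\ge2\sigma^2\ell,\qquad 5d_t<\eps_t,\qquad d_1\ge\dots\ge d_T .
\]

\subsection{Correctness of empirical differences}

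Hoeffding's inequality states that a centered $\tau$-sub-Gaussian variable exceeds $y>0$ with
probability at most $e^{-y^2/(2\tau^2)}$. For $i\ne j$, the difference $\hm_{j,t}-\hm_{i,t}$ is
sub-Gaussian with $\tau^2=2\sigma^2/m_t$. So each of the inequalities
\begin{equation}\label{eq:good}
\mu_j-\mu_i\le\hm_{j,t}-\hm_{i,t}+2d_t\qquad(1\le i,j\le n,\ 1\le t\le T)
\end{equation}
is violated with probability at most $e^{-m_td_t^2/\sigma^2}\le(\delta/nT)^2$. There are $n^2T$
of them, so all hold with probability at least $1-\delta$. We assume~\eqref{eq:good} from now on.

\subsection{Arm elimination}

\begin{lemma}\label{lem:inv}
After any round $t$ that is played:
\begin{enumerate}
\item[(a)] $S_{t+1}$ contains an $\eps$-optimal arm;
\item[(b)] if $|S_{t+1}|\ge2$, then every arm of $S_{t+1}$ is $\eps_t$-optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_s$ be an arm of largest mean in $S_s$, and call round $s$ \emph{lossy} if
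$\mu_{b_{s+1}}<\mu_{b_s}$. In a lossy round, $b_s$ fails and $a_s$ is kept, so~\eqref{eq:good}
gives
\begin{equation}\label{eq:loss}
\mu_{b_s}-\mu_{b_{s+1}}\le\mu_{b_s}-\mu_{a_s}<(\eta-3d_s)+2d_s=\eta-d_s .
\end{equation}
Let $r$ be the number of lossy rounds before round $t$. Each removes an arm, so $r<\min(n,T)$
and $(r+1)\eta\le\eps$. Rounds $1,\dots,t$ include at most $r+1$ losses, each smaller than
$\eta$. This proves (a).

If $|S_{t+1}|\ge2$, then some arm passed, and hence so did the leader. Every $i\in S_{t+1}$
therefore satisfies $\hm_{b_t,t}-\hm_{i,t}\le\hm_{a_t,t}-\hm_{i,t}\le3d_t-\eta$.
By~\eqref{eq:loss}, the monotonicity of $d_s$, and~\eqref{eq:good},
\begin{equation}\label{eq:key}
\mu_{[1]}-\mu_i=(\mu_{[1]}-\mu_{b_t})+(\mu_{b_t}-\mu_i)
\le r(\eta-d_t)+(5d_t-\eta)=(r-1)\eta+(5-r)d_t .
\end{equation}
If $r\ge5$, this is at most $(r-1)\eta<\eps\le\eps_t$. If $r\le4$, use $5(r-1)\le r(r+1)$, which
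is the inequality $(r-2)^2+1\ge0$. It gives $(r-1)\eta\le r\eps/5$, so the right side
of~\eqref{eq:key} is less than $r\eps_t/5+(5-r)\eps_t/5=\eps_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $t$ be the last round played. The output $a_t$ lies in $S_{t+1}$. If $|S_{t+1}|=1$, it is
$\eps$-optimal by (a). Otherwise $t=T$, and it is $\eps$-optimal by (b).

Next, suppose that arm $i$ is pulled in a round $t+1$, where $1\le t<T$. Then $i\in S_{t+1}$ and
$|S_{t+1}|\ge2$, so (b) gives $\Delta_i<\eps_t$. (For $i=[1]$, apply (b) to another member of
$S_{t+1}$.) Hence $t+1\le\gamma_i$. It follows that $\Nt_{i,T}\le m_{\gamma_i}$, and summing
over $i$ gives the cost bound.

For the last claim, let $\nu'$ be Gaussian with variance $\sigma^2$, with mean $1$ for arm $[1]$
and mean $1-\eps_{\gamma_i}$ for each other arm $i$. Since
$\gamma_{[1]}=\max_{i\ne[1]}\gamma_i$, every arm $i$ has gap $\eps_{\gamma_i}\ge\eps$ in $\nu'$.
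Thus $\nu'\in\cP_\gamma$ and
$H(\nu')=\sum_i(\eps_{\gamma_i}+\eps)^{-2}\ge\frac14\sum_i\eps_{\gamma_i}^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

Let $\gamma=\gamma(\nu)$. Both $\Delta_i$ and $\eps$ are at most $\eps_{\gamma_i-1}$, where
$\eps_0=1$. So~\eqref{eq:H} gives $N_i^\star\ge\frac14\eps_{\gamma_i-1}^{-2}$, that is,
$\eps_{\gamma_i}^{-2}\le4\eps^{-2/T}N_i^\star$. Substitute this into Theorem~\ref{thm:main}. \qed

\section{Proof of Theorems~\ref{thm:cell}, \ref{thm:general}
and~\ref{thm:restricted}}\label{app:lower}

We use Gaussian models with variance $\sigma^2$ and means
\begin{equation}\label{eq:family}
\mu_1=1-\eps,\qquad \mu_i=1-z_i,\quad z_i\in[2\eps,1]\quad(i\ge2).
\end{equation}
Only arm $1$ is $\eps$-optimal, and $H(\nu)\le2\sum_{i\ge2}z_i^{-2}$, with equality when $n=2$.
If one coordinate $z_i$ is changed to $0$, only arm $i$ is $\eps$-optimal.

Fix $i\ge2$ and all coordinates other than $z_i$, and write $\PP_z$ for probability when
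$z_i=z$. The PAC property gives $\PP_0(\hI\ne i)\le\delta$, and $\PP_z(\hI=i)\le\delta$ for
$z\in[2\eps,1]$. We also set
\[
c_t=(2\eps)^{t/T}\quad(0\le t\le T),\qquad R=c_t^2/c_{t+1}^2=(2\eps)^{-2/T}.
\]

\begin{lemma}\label{lem:cs}
Let $x\ge0$, and let $F\in\cF_t$ be an event on which $\Nt_{i,t}\le x$. Then, for all $z,z'$,
\[
\PP_z(F)\le\sqrt{\PP_{z'}(F)}\,\exp\Big(\frac{x(z-z')^2}{2\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
The event $F$ is determined by the seed, the rewards of the other arms, and the first
$\lfloor x\rfloor$ rewards of arm $i$. Indeed, we can run the algorithm for $t$ rounds on these
data, and $F$ fails if it requests more. The likelihood ratio $\Lambda$ of these data under $z$
and $z'$ is that of $\lfloor x\rfloor$ independent Gaussians, so
$\EE_{z'}\Lambda^2=\exp(\lfloor x\rfloor(z-z')^2/\sigma^2)$. Apply Cauchy--Schwarz to
$\PP_z(F)=\EE_{z'}[\Lambda\mathbf 1_F]$.
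\end{proof}

\subsection{Proof of Theorem~\ref{thm:cell}}

Put $f(z)=\frac{2\sigma^2}{3z^2}\log\frac1{2\delta}$. For $z\in[2\eps,1]$, apply
Lemma~\ref{lem:cs} with $z'=0$ to the event $\{\Nt_{i,T}\le f(z),\ \hI\ne i\}$. Since
$\delta\le1/6$,
\begin{equation}\label{eq:tail}
\PP_z\big(\Nt_{i,T}>f(z)\big)\ge1-\delta-\sqrt\delta\,(2\delta)^{-1/3}
=1-\delta-(\delta/4)^{1/6}\ge\tfrac16 .
\end{equation}
As $\cP_\gamma$ is nonempty, we may relabel the arms so that $\gamma_1=\max_{i\ge2}\gamma_i$.
The choice $z_i=\eps+\eps_{\gamma_i}\in[2\eps,1]$ then gives a model in $\cP_\gamma$, and
$f(z_i)\ge\frac{\sigma^2}6\log(\frac1{2\delta})\eps_{\gamma_i}^{-2}$. The claim for $n=2$ now
follows from~\eqref{eq:tail}. In general, \eqref{eq:tail} gives
$\EE_\nu[\Nt_T]\ge\frac16\sum_{i\ge2}f(z_i)$, and we finish with
$\sum_{i\ge2}\eps_{\gamma_i}^{-2}\ge\frac12\sum_{i\ge1}\eps_{\gamma_i}^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:restricted}}

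Take $i=2$. Sort the numbers $Q_{2,t}$ as $q_1\le\dots\le q_T$, and let $s_j=q_1+\dots+q_j$,
with $s_0=0$. By~\eqref{eq:tail}, $s_T>f(c_T)$. So at least one of the $T$ disjoint intervals
$(f(c_t),f(c_{t+1})]$, $0\le t<T$, contains none of the $s_j$. For this $t$ there is a $j$ with
$s_{j-1}\le f(c_t)$ and $s_j>f(c_{t+1})$.

Let $z_2=c_t$. By~\eqref{eq:tail}, with probability at least $1/6$ we have $\Nt_{2,T}>s_{j-1}$.
In that case one of the batches $q_j,\dots,q_T$ was used, so also $\Nt_{2,T}\ge q_j$. Averaging
the two inequalities,
\[
\Nt_{2,T}>\frac{s_j}2>\frac{R\,f(c_t)}2=\frac{\sigma^2}6\log\Big(\frac1{2\delta}\Big)R\,H(\nu).
\]
It remains to note that $R\ge\eps^{-2/T}/4$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Put $x_t=\sigma^2/(8c_t^2)$ for $0\le t\le T$, and $p_t=\PP_{c_t}(\Nt_{i,T}>x_{t+1})$ for
$0\le t<T$. Since $\Nt_{i,0}=0\le x_0$, the event $\{\hI=i\}$ is covered by the events
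\[
F_t=\{\Nt_{i,t}\le x_t,\ \Nt_{i,t+1}>x_{t+1}\}\quad(0\le t<T),\qquad
F_T=\{\Nt_{i,T}\le x_T,\ \hI=i\}.
\]
Each $F_t$ lies in $\cF_t$, because a batch is chosen before its rewards are seen.
Lemma~\ref{lem:cs} gives $\PP_0(F_t)\le e^{1/16}\sqrt{\PP_{c_t}(F_t)}$, and hence
\[
1-\delta\le e^{1/16}\Big(\sqrt\delta+\sum_{t<T}\sqrt{p_t}\Big).
\]
For $\delta\le1/32$ this yields
$\sum_{t<T}\sqrt{p_t}\ge\frac{31}{32}\cdot\frac{15}{16}-\frac1{\sqrt{32}}>\frac1{\sqrt2}$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
\sum_{t<T}p_t\ge\frac1{2T}.
\end{equation}
If $n=2$, choose $t$ with $p_t\ge1/(2T^2)$ and let $z_2=c_t$. Then
$x_{t+1}=\frac{\sigma^2}{16}R\,H(\nu)$, which proves the first claim.

For general $n$, draw $z_2,\dots,z_n$ in~\eqref{eq:family} independently, giving $c_t$ the
probability $c_t^2/Z$ for $0\le t<T$, where $Z=\sum_{t<T}c_t^2$. The average of $H(\nu)$ is at
most $2(n-1)T/Z$. For each $i\ge2$, condition on the other coordinates. By~\eqref{eq:sum}, the
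average of $\EE_\nu[\Nt_{i,T}]$ is at least
\[
\sum_{t<T}\frac{c_t^2}{Z}\,x_{t+1}\,p_t=\frac{\sigma^2R}{8Z}\sum_{t<T}p_t\ge\frac{\sigma^2R}{16TZ}.
\]
Summing over $i\ge2$ shows that $\EE_\nu[\Nt_T]-\frac{\sigma^2R}{32T^2}H(\nu)$ has a nonnegative
average. It is therefore nonnegative for some $\nu$. \qed

\end{document}
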